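# Online minimum open-end bin packing: tight parametric bounds and a nearly tight general bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In minimum open-end bin packing (Min-OEBP), a bin is valid if its items other than a smallest one have total size below 1. We study the best asymptotic competitive ratio of deterministic online algorithms for items of size at most $\beta$, and determine it for every $\beta<\frac13$ other than $\frac14,\frac16,\frac18,\ldots$. The answer depends on the parity of $k=\lceil 1/\beta\rceil$. For even $k$ it is $1+\frac{k-1}{k(k+1)}$, and the bounded space algorithm Harmonic is optimal. For odd $k$ it is $\frac{k(k+3)(3k+5)}{3k^3+11k^2+10k+4}$; a new algorithm attains this value, and randomization does not improve it. For unrestricted sizes we do not find the exact ratio, but we narrow its range from $[1.16666,\,1.18096]$ to $[1.17757,\,1.17858]$.

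## 1 Introduction

Open-end bin packing problems allow the load of a bin to exceed 1, provided that the removal of one item brings it below 1. Items have rational sizes in $(0,1]$, and the number of bins is to be minimized. In Min-OEBP, also known as lazy bin covering, the removed item is a smallest one. In the online problem, each item is assigned irrevocably before the next one is revealed.

Epstein [6] analyzed greedy algorithms and the price of clustering for open-end bin packing, in particular in the parametric case, where sizes are at most $\beta$. That paper closes by pointing to the gaps that remain for online algorithms. We address these gaps for Min-OEBP.

**Measures.** Let $ALG(I)$ and $OPT(I)$ be the numbers of bins used for an input $I$ by an algorithm and by an optimal offline solution. The asymptotic competitive ratio of the algorithm is the infimum of all $\rho$ for which $ALG(I)\le\rho\cdot OPT(I)+O(1)$. For a randomized algorithm we use the expected cost, with an oblivious adversary. Let $R(\beta)$ be the infimum of the ratios of deterministic online algorithms for sizes in $(0,\beta]$.

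**Literature review.** Lin, Yang, and Xu [10] showed that Next Fit, Worst Fit, and First Fit have ratios 4, 3, and 2 for Min-OEBP, and that a version of Harmonic [9] has ratio $\frac{71}{60}$. They also studied $\beta=\frac1k$, where their bound for First Fit Decreasing already depends on the parity of $k$. The closest work to ours is that of Epstein and Levin [8], who proved $1.1666666\le R(1)\le1.180952381$. The offline problem has an asymptotic fully polynomial time approximation scheme [7]. For the different online problem in which the last item of a bin is removed, see [5, 12].

We build on three known methods:

- choosing sizes adaptively, with multiplicative gaps [1, 2];
- proving lower bounds by a weighted sum over prefixes of the input [3, 4];
- improving Harmonic by leaving room in some bins for items of other classes [9, 11].

**Notation.** For $\beta<1$ let $k=\lceil1/\beta\rceil$, so that $\beta\in[\frac1k,\frac1{k-1})$. Define

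$$V=3k^3+11k^2+10k+4,\qquad R_e(k)=1+\frac{k-1}{k(k+1)},\qquad R_o(k)=\frac{k(k+3)(3k+5)}{V}.$$

The *core* of a bin consists of all its items except one smallest item. A bin is valid if and only if its core has size below 1. Every subset of a valid bin is valid.

**Structure of the paper and results.** Section 2 classifies valid bins by weight. Section 3 proves $R(\beta)=R_e(k)$ for even $k\ge4$ and $\beta\ne\frac1k$. Section 4 proves $R(\beta)=R_o(k)$ for odd $k\ge5$, with a lower bound that also holds for randomized algorithms. This lower bound uses rounds of growing length, where the offline solution repacks old items together with new ones. Section 5 treats $\beta\ge\frac13$, where a gap of about $0.001$ remains. The first ranges are as follows.

| $\beta$ | $R(\beta)$ |
|---|---|
| $[\frac13,1]$ | between $\frac{126}{107}$ and $\frac{33}{28}$ |
| $(\frac14,\frac13)$ | $\frac{23}{20}$ |
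| $[\frac15,\frac14)$ | $\frac{25}{22}$ |
| $(\frac16,\frac15)$ | $\frac{47}{42}$ |
| $[\frac17,\frac16)$ | $\frac{910}{821}$ |

The parametric upper bounds only require sizes below $\frac1{k-1}$. Hence we also obtain the optimal deterministic ratio for sizes in $(0,\frac1t)$, for every integer $t\ge3$.

## 2 Weights of valid bins

Fix $k\ge3$ and let $K=2k+9$. An item of size $x<\frac1K$ is *tiny*, and its weight is $\frac K{K-1}x$. Any other item has *class* $j=\lceil1/x\rceil$ and weight $\frac1j\le x$.

Harmonic packs the items of class $j$ separately, $j$ to a bin. It also packs tiny items separately, starting a new bin once the load is at least $1-\frac1K$. All but at most $K$ of its bins have weight at least 1.

Let $U=\frac1{k(k+1)(k+2)}$ and $u=\frac{k(k+1)}{k+3}$. Then

$$\frac1k-\frac1{k+1}=(k+2)U,\qquad \frac1{k+1}-\frac1{k+2}=kU,\qquad \frac1{k+2}-\frac1{k+3}=uU.$$

A bin has *deficit* $\delta$ if its weight is $1+\frac1{k+2}-\delta U$. Deficit 2 corresponds to weight $R_e(k)$.

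**Lemma 1.** *Consider a nonempty valid bin whose item sizes are below $\frac1{k-1}$, with $a$, $b$, and $c$ items of classes $k$, $k+1$, and $k+2$.*

- *(a) If its smallest item is tiny or has class at least $k+4$, then $\delta>\frac{2k(k+1)}{k+4}$.*
- *(b) If its smallest item has class $k+3$, then $\delta=u+g$, where the core has weight $1-gU$ and $g>0$.*

*Otherwise, one of the following holds.*

- *(c) It has at most $k$ items, and $\delta\ge k(k+1)$.*
- *(d) It has $k+1$ items, $a\le k-1$, and $\delta=2+(k+2)(k-1-a)+kc$.*
- *(e) It has $k+2$ items, $c\ge a+3$, and $\delta\ge k+1+b$.*
- *(f) It has $k+2$ items, $c=a+2$, $\delta=b=k-2a\ge1$, and its core has weight $1-bU$.*

**Proof.** A bin with a tiny item has weight below $\frac K{K-1}(1+\frac1K)=1+\frac1{k+4}$. In any other bin the core has weight below 1. This gives (a) and (b). In (c) the weight is at most 1.

A core cannot contain $k$ items of class $k$. A bin with $a=k-1$, $b=2$, and $c=0$ has deficit 2, and replacing items by items of higher classes gives (d).

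No remaining bin has more than $k+2$ items. If it has exactly $k+2$, its smallest item has class $k+2$, so the core has weight $1-\delta U$ and $\delta>0$. Moreover,

$$\delta=k(k+1)-2(k+1)a-kb=b+(k+1)(c-a-2).$$

Since $b\le k+1$, we get $c\ge a+2$, which gives (e) or (f). ∎

## 3 The parametric case with even $k$

For even $k\ge4$, Lemma 1 gives $\delta\ge2$, because $b$ is even in case (f). So the ratio of Harmonic is at most $R_e(k)$, the value found in [10] for First Fit Decreasing. We show that no deterministic online algorithm does better when $\beta>\frac1k$. For $k=2$, the next lemma gives the bound $\frac76$ of [8].

**Lemma 2.** *For every integer $k\ge2$ and every $\beta\in(\frac1k,\frac1{k-1})$, we have $R(\beta)\ge R_e(k)$.*

**Proof.** Write $R=R_e(k)$, and suppose that a deterministic algorithm satisfies $ALG\le\rho\cdot OPT+c_0$ with $\rho<R$. Let $n$ be a large integer.

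*Sizes.* There are at most $(k+1)n$ items. Each is *positive*, of size $\frac1k+\eta$, or *negative*, of size $\frac1k-\eta$. We call $\eta$ its deviation. After an item is packed, we declare it *high* or *low*.

Fix a positive rational $\varepsilon\le\min\{\beta-\frac1k,\frac1{k(k+1)}\}$, and let $E=2^{(k+1)n}$. We maintain an interval, initially $[0,E]$. If its midpoint is $\lambda$, the next item has deviation $\varepsilon k^{\lambda-E}$. We keep the lower half of the interval if the item is declared high, and the upper half otherwise. Thus the deviation of a high item is at least $k$ times that of any later item. The deviation of a low item is at most $\frac1k$ times that of any later item.

*The first phase.* This phase has $n$ items. A positive item is declared high if it is the first positive item of its bin. A negative item is declared high if it is the first or the $(k+1)$-th item of its bin. All other items are low.

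Let $P=P_h+P_l$ and $N=N_h+N_l$ count the positive and negative items so far, split into high and low ones. Put

$$L=P_l-\tfrac{k-1}2N_l,\qquad H=P_h-\tfrac{k-1}2N_h,\qquad Z=\tfrac1k\left(P+\tfrac N2\right).$$

The next item is negative if $L\ge k-1$, and positive otherwise. Hence $0\le L<k$ at all times.

*The bins of the algorithm.* No bin has more than $k+1$ items. We claim that a bin with a positive item has at most $k$.

Suppose that it has $k+1$, and let $x$ be its first positive item, of deviation $\eta$. Since $x$ is high, later items have deviations at most $\eta/k$. Earlier items of the bin, other than its first item, are low, so the same bound applies to them. Remove the first item of the bin, or any other item if the first one is $x$. The remaining size is at least $1+\eta-\frac{k-1}k\eta>1$, a contradiction.

Let $\mu=\frac1{k(k+1)}$, so that $R=1+(k-1)\mu$. Assign the following values to items.

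| | high | low |
|---|---|---|
| positive | $\frac Rk$ | $\frac Rk-\mu$ |
| negative | $\frac R{2k}$ | $\frac R{2k}+\frac{k-1}2\mu$ |

As $R\ge1$, a negative item has value at most $\frac Rk-\mu$. A bin with a positive item has exactly one high positive item, so its value is at most $R-(k-1)\mu=1$. A bin with only negative items has value at most

$$\frac{(k+1)R}{2k}+\frac{(k-1)^2\mu}2=1-\frac{(k-1)^2}{2k^2(k+1)}<1.$$

Throughout the first phase we therefore have $ALG\ge RZ-\mu L\ge RZ-1$.

*An offline packing.* Call a time a *record* if $H$ is at least as large as at every earlier time. We show that $OPT\le Z+4$ at a record. Two negative items and $k-1$ positive items form a valid bin if each negative deviation is at least $k$ times each positive deviation. We form such bins in two ways.

Number the low items of each sign in order of arrival. When low negative item $2j-1$ was presented, $L\ge k-1$ held, so $j(k-1)$ low positive items had already arrived. Pack low negative items $2j-1$ and $2j$ with the $j$-th block of $k-1$ low positive items.

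Number the high items of each sign backwards. Since the current time is a record, at least $j(k-1)$ high positive items follow high negative item $2j$. Pack high negative items $2j$ and $2j+1$ with the $j$-th block of $k-1$ high positive items.

This gives $z\le N/2$ bins and leaves at most three negative items. Packing the remaining positive items $k$ to a bin gives $OPT\le z+\frac{P-(k-1)z}k+4\le Z+4$.

*The second phase.* At every record of the first phase, $RZ-1\le\rho(Z+4)+c_0$. Since $P+N\le2kZ$, all these records occur within the first $t_0$ items, where $t_0$ does not depend on $n$. In particular, $H\le t_0$ throughout the first phase.

Now present positive items, declaring all of them high, until the current time is a record. This takes at most $kn$ items, and at the end $0\le H\le t_0+1$. Thus $P=\frac{k-1}2N+O(1)$ and $OPT\le\frac N2+O(1)$. The claim on bins with a positive item remains valid, so

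$$ALG\ge\frac Pk+\frac N{k+1}\ge R\cdot\frac N2.$$

As $N$ tends to infinity with $n$, this contradicts $\rho<R$. ∎

Combining the two bounds gives the following.

**Theorem 3.** *For even $k\ge4$ and $\beta\in(\frac1k,\frac1{k-1})$, we have $R(\beta)=R_e(k)$, and Harmonic attains this ratio.*

## 4 The parametric case with odd $k$

Let $k=2m+1$. Case (f) of Lemma 1 now includes $(a,b,c)=(m,1,m+2)$, with deficit 1. We call such a bin *critical*.

### 4.1 A lower bound

**Lemma 4.** *For odd $k\ge3$, every deterministic or randomized online algorithm has ratio at least $R_o(k)$, even if all sizes belong to $\{\frac1k,\frac1{k+1},\frac1{k+2}\}$.*

**Proof.** There are rounds $i=0,\ldots,n$. Let $N_i=2^ik(k+3)$. Round $i$ has three stages:

1. $N_i$ items of size $\frac1{k+1}$;
2. $mN_i$ items of size $\frac1k$;
3. $(m+2)N_i$ items of size $\frac1{k+2}$.

We describe a bin by its triple $(a,b,c)$. For these sizes, $(m,1,m+2)$, $(k-1,2,0)$, and $(0,k,2)$ are valid.

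The items preceding round $i$ fill $N_i-N_0$ critical bins. Hence $OPT\le2N_i$ after the third stage. Using bins $(k-1,2,0)$ for the new items gives $OPT\le\frac32N_i$ after the second stage.

After the first stage of a round $i\ge1$, take apart $x=\frac{4N_i}{k(k+3)}\le N_i-N_0$ of the critical bins. Their items of the two larger sizes fill $\frac x2$ bins $(k-1,2,0)$. Their other $\frac{2N_i}k$ items and the new items fill $\frac{N_i}k$ bins $(0,k,2)$. Therefore

$$OPT\le N_i-\frac x2+\frac{N_i}k=N_i\left(1+\frac{k+1}{k(k+3)}\right).$$

This bound is trivial for $i=0$.

Give the three prefixes ending with the stages of round $i$ the multipliers $2$, $k-2$, and $1$, each divided by $2^i$. For the very last prefix use $(k+2)/2^n$ instead. The *price* of a bin is the sum of the multipliers of the prefixes for which it is nonempty. Bins first used in the three stages of round $i$ have prices $2(k+1)$, $2k$, and $k+2$, each divided by $2^i$.

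Give the items of the three stages the values $2$, $2$, and $1$, each divided by $2^i$. We claim that the final value of a bin is at most its price. Consider a bin first used in round $i$, multiply all values by $2^i$, and apply Lemma 1.

- *First stage.* The bin has at most $k+1$ items, or it has $k+2$ items of which at least two have size $\frac1{k+2}$. Its value is at most $2(k+1)$.
- *Second stage.* Only items of size $\frac1k$ can have value above 1. With at most $k$, with $k+1$, and with $k+2$ items, the value is at most $2k$, $(k+1)+(k-1)$, and $(k+2)+m$, respectively. None of these exceeds $2k$.
- *Third stage.* There are at most $k+2$ items, each of value at most 1.

Thus, for every outcome of the random choices, the weighted sum of the algorithm's costs over all prefixes is at least the total value of the items. This total is $\frac{n+1}2k(k+3)(3k+5)$. The weighted sum of the optimal costs is at most

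$$(n+1)N_0\left(2+\frac{2(k+1)}{k(k+3)}+\frac{3(k-2)}2+2\right)+O(1)=\frac{n+1}2V+O(1).$$

The multipliers sum to $2(k+1)$, so an additive constant contributes $O(1)$. Take expectations and let $n$ tend to infinity. ∎

### 4.2 An algorithm

Let $k\ge5$ be odd, and define

$$p=\frac{(k+2)(k^2+k+2)}V,\qquad h=\frac{k(k+2)(3k+1)}V,\qquad \Delta=1-p=\frac{2k(k+1)(k+3)}V,$$

$$s=1-2p,\qquad q=(k+1)s,\qquad Q=(k+1)\left(s-\frac p2\right),\qquad \ell=\frac{h-p}{k+2}.$$

Then $R_o(k)=R_e(k)+2pU$, so the weight of a critical bin exceeds $R_o(k)$ by $sU$. The algorithm will save this amount by mixing classes. Substitution gives

$$(k+2)\Delta=2kp+2h\le3kp,\tag{1}$$

$$(k-1)h\ge2kp,\tag{2}$$

$$kh=k-2\Delta+\frac{4\Delta}{k+3},\tag{3}$$

$$\frac{h-p-\ell}m=\frac{4(k+1)^2}V>\frac{4k(k+1)}V=\frac\Delta{m+2}.\tag{4}$$

The inequalities in (1) and (2) reduce to $k(k-5)\ge0$ and $(k+1)(k-5)\ge0$. We also have $\frac5{16}\le p\le\frac13$, which reduces to $k^3-7k^2+14k+44\ge0$ and $k^2-k-4\ge0$. Consequently $\frac13\le s\le\frac38$, $\frac23\le\Delta\le\frac{11}{16}$, $\Delta\le h<1$, and $Q\ge1$.

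**Types and groups.** The *excess* of a non-tiny item is its size minus its weight, divided by $U$. There are five special types, and all other items are packed by Harmonic. The items of each special type are split, in order of arrival, into *groups*. The constant $M$ is specified below.

| type | class | excess | items per group |
|---|---|---|---|
| $A$ | $k$ | below 1 | $mM$ |
| $B$ | $k+1$ | below 1 | $M$ |
| $C$ | $k+2$ | below 1 | $(m+2)M$ |
| $X$ | $k$ | in $[1,k+2)$ | $mM$ |
| $D$ | $k+2$ | at least 1 | $mM$ |

When the first item of a group arrives, the algorithm plans places for the whole group. Some of its items go to *reserve bins*, and the others are passed to Harmonic. Plans depend only on types, so we may speak of a group as arriving at once. Completing the last group of each type adds $O(1)$ items. In the analysis we therefore assume that all groups are complete.

**Reserve bins.** A reserve bin is *opened* by one group and may be *closed* by another. Its *loss* is $(1-w)/(MU)$, where $w$ is its current weight. Closing a bin with *yield* $r$ changes its loss from $y$ to $-ry$.

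| opened with | closed with | yield |
|---|---|---|
| $k-1$ items $A$ | two items $B$ | $\frac{k-1}{k+1}$ |
| $k-1$ items $A$ | two items $C$ | $\frac{k-2}{k+2}$ |
| $k-1$ items $B$ | two items $A$, or two items $X$ | $\frac1k$ |
| $k-1$ items $B$ | three items $C$ | $r_0=\frac{k-1}{2(k+2)}$ |
| $k-1$ items $B$ | two items $D$ | $-\frac1{k+2}$ |
| $k+1$ items $C$ | one item $A$ | $\frac2k$ |
| $k+1$ items $C$ | one item $B$ | $\frac1{k+1}$ |

All these bins are valid. In rows 1, 3, 4, and 6, the weight of the core is below 1 by $k+2$, $(k-2)(k+2)$, $2k$, and $(k-2)(k+1)$ times $U$. The total excess of the core is below $k$, $3k+2$, $k+1$, and $k+1$, respectively. Rows 2 and 7 use smaller items than rows 1 and 6. Row 5 has $k+1$ items, each smaller than $\frac1k$.

A group *opens $y$* if it opens reserve bins of total loss $y$. We choose the positive integer $M$ so that each of the finitely many rational amounts below corresponds to a whole number of bins.

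**Teams and tokens.** A *team* contains at most one group of each of the types $A,B,C$, and it is *complete* if it has all three. Its *state* lists its types, with a star if it holds a *token*. Its *stock* consists of the reserve bins opened by its groups and not yet closed. The rules are as follows.

1. A group of type $A$, $B$, or $C$ joins a team that lacks this type and has as many groups as possible, preferring state $B$ to state $B^*$. It closes the stock of that team. If no team lacks its type, it starts a new team.
2. A $B$ group that starts a team takes a free token, if there is one. Otherwise, if a team in state $AB^*$ or $BC^*$ exists, it closes the stock of one such team and takes that team's token. Otherwise it has no token.
3. A group that completes a team frees the team's token, if any, and opens nothing. Any other group of type $A$, $B$, or $C$ opens the amount in the table below.
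4. A group of type $X$ or $D$ creates a token. If a team in state $B$ exists, the group closes a part of loss $h-p$ of the stock of one such team and gives it the token. That team now has state $B^*$ and a stock of loss $p$. Otherwise the token is free.

The bins closed by a $D$ group have total loss at most $\ell$, which we attribute to that group. Every other reserve bin is attributed to the team that opened it. The last column bounds the resulting loss of the team and follows directly from the yields.

| row | group | old state | opens | new state | loss at most |
|---|---|---|---|---|---|
| 1 | $A$ | new team | $p$ | $A$ | $p$ |
| 2 | $B$ | new team, no token | $h$ | $B$ | $h$ |
| 3 | $B$ | new team, token | $p$ | $B^*$ | $p$ |
| 4 | $C$ | new team | $q$ | $C$ | $q$ |
| 5 | $A$ | $B$ | $p+\frac hk$ | $AB$ | $p$ |
| 6 | $B$ | $A$ | $\frac{2kp}{k+1}$ | $AB$ | $p$ |
| 7 | $A$ | $B^*$ | $2p+\frac pk$ | $AB^*$ | $2p$ |
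| 8 | $A$ | $C$ | $0$ | $AC$ | $-s$ |
| 9 | $C$ | $A$ | $q$ | $AC$ | $q$ |
| 10 | $B$ | $C$ | $0$ | $BC$ | $-s$ |
| 11 | $C$ | $B$ | $h-\Delta+r_0h$ | $BC$ | $h-\Delta$ |
| 12 | $C$ | $B^*$ | $(k+1)(s-r_0p)$ | $BC^*$ | $p+Q$ |

Every group has enough items for these actions. A stock opened by an $A$ or $B$ group has loss below 1, and one opened by a $C$ group has loss at most $q$. Hence a stock has at most $\frac{3M}{8k}$ bins. A group closes at most one stock and opens at most one, using at most $(3+k+1)\frac{3M}{8k}\le M$ items.

### 4.3 The upper bound

**Lemma 5.** *The following hold after each group is processed.*

- *(i) The sets of types of the teams form a chain under inclusion.*
- *(ii) If some team has state $B$, then every token is held by a team in state $B^*$.*
- *(iii) A team has loss at most $-s$ if it is complete or has given up its token by Rule 2.*

**Proof.** Adding a type to a largest set that lacks it preserves a chain. So does starting a team with a type that all other teams contain. This proves (i).

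A team in state $B$ is created only when all tokens are held by teams in state $B^*$. While it exists, no group joins a team in state $B^*$, and every new token turns a state $B$ into $B^*$. This proves (ii).

For (iii), closing a stock of loss $y$ with yield $r$ reduces the loss by $(1+r)y$. Consider the row by which the team received its second group, and recall that $p-\Delta=-s$. Rows 8 and 10 need no argument.

- In row 5, the final loss is at most $p-\frac{2kp+2h}{k+2}=-s$, by (1).
- In rows 6 and 7, closing by a $C$ group gives at most $p-\frac{3kp}{k+2}\le-s$, by (1). In row 7, closing by a $B$ group has a larger yield.
- In row 9, the final loss is at most $-\frac q{k+1}=-s$.
- In row 11, the stock satisfies $(k+2)y=kh-2kp+\frac{k-1}2h\ge k(h-p)$, by (1) and (2). The final loss is at most $h-\Delta-(h-p)=-s$.
- In row 12, both possible yields are at least $\frac1{k+1}$. The final loss is at most $-r_0p-(s-r_0p)=-s$. ∎

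We pay for the total loss by charging the groups. Each of the following vectors lists charges for groups of types $(A,B,C,X)$. A $D$ group is charged $\ell$ more than an $X$ group.

| vector | states of incomplete teams that it covers |
|---|---|
| $F_1=(p,\ 0,\ -\Delta,\ p)$ | $A,\ B^*,\ AB,\ AB^*$ |
| $F_2=(p-h,\ h,\ -\Delta,\ p-h)$ | $B,\ B^*,\ AB,\ BC$ |
| $F_3=(-s-Q,\ 0,\ Q,\ p)$ | $B^*,\ BC,\ BC^*$ |
| $F_4=(p,\ -\Delta-q,\ q,\ p)$ | $A,\ C,\ AC$ |
| $F_5=(-s-Q,\ Q-q,\ q,\ p)$ | $C,\ BC,\ BC^*$ |

**Lemma 6.** *For every input, one of the five vectors gives a total charge of at least the total loss.*

**Proof.** The extra charge $\ell$ pays for the loss attributed to a $D$ group. Let each token carry the charge of an $X$ group. In each listed state, the charges of a team's groups and token sum to at least its loss bound. For state $BC$ this uses $-s\le h-\Delta\le Q$. The first three entries of every vector sum to $-s$, so complete teams are covered too.

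If a team ends in state $B$, use $F_2$. By Lemma 5, only its listed states occur, and no token is free. Otherwise, Lemma 5(i) shows that one of the other four rows lists all the states that occur. In these rows, free tokens have nonnegative charges. ∎

Define the *charge of an item* as $M$ times the charge of its group, divided by the number of items in the group. Items of no special type have charge 0. For the vector given by Lemma 6,

$$ALG\le K+\sum_{\text{items}}(\text{weight}+U\cdot\text{charge}).\tag{5}$$

Since $R_o(k)=1+\frac1{k+2}-2\Delta U$, it remains to prove the following.

**Lemma 7.** *For each of the five vectors, a valid bin with item sizes below $\frac1{k-1}$ and deficit $\delta$ has charge at most $\delta-2\Delta$.*

**Proof.** Let $e=\frac{p+\ell}m$, $\kappa'=\frac Q{m+2}$, and $\kappa=\frac q{m+2}$. The bounds on $p$ give

$$\frac pm<e<\frac14\le\kappa'<\kappa,\qquad \kappa'\le\frac{7(k+1)}{16(k+3)},\qquad \kappa\le\frac{3(k+1)}{4(k+3)}.$$

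We follow the cases of Lemma 1, starting with the last one.

*Case (f).* Write $(a,b,c)=(m-j,\,2j+1,\,m+2-j)$, where $0\le j\le m$. The required bound is $2j-s$.

The total excess of the core is below $2j+1\le k$, so at most $2j$ core items have excess at least 1. This has three consequences.

- The bin contains a $B$ item.
- Every item of class $k$ has type $A$ or $X$, and the number $x$ of $X$ items is at most $\min\{2j,m-j\}$.
- There are at most $3j$ items of type $D$. For $j=0$ this uses the fact that the smallest item is no larger than the $C$ items of the core.

For $F_1$, the charge is at most $-s+j\left(3e+\frac{4\Delta}{m+2}\right)\le2j-s$. For $F_4$, it is at most $p+q-(\Delta+q)=-s$.

For $F_2$, (4) shows that the charge is at most

$$(m-j)\frac{p-h}m+(2j+1)h-(m+2-j)\frac\Delta{m+2}.$$

This expression is affine in $j$. It equals $-s$ for $j=0$, and by (3) it equals $2m-s$ for $j=m$. Hence it equals $2j-s$.

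For $F_3$, charge every item of class $k+2$ as a $C$ item. This gives the upper bound

$$-s+j\left(\frac{s+Q}m-\kappa'\right)+x\,\frac{\Delta+Q}m.\tag{6}$$

If $k=5$, then $x\le j$, and it suffices to note that $\frac{s+\Delta}2+Q=\frac74<2$. If $k\ge7$, we use $x\le2j$, and need $s+2\Delta+(k+5)\kappa'\le k-1$. The left side is at most $\frac74+\frac{7(k+1)(k+5)}{16(k+3)}$. This equals $5.95$ for $k=7$, and it is below $\frac74+\frac7{16}(k+3)\le k-1$ for $k\ge9$.

For $F_5$, the items of class $k+2$ add at most $q-Q$ to (6), and the $B$ item subtracts $q-Q$.

In the remaining cases we use two cruder bounds. Under $F_2$ the charge is at most $bh$. Under the other vectors it is at most $G=a\frac pm+c\kappa$.

*Cases (a) and (e).* Here $\delta\ge k+1$, $b\le k$, and $a+c\le k+2$. By (3), $bh<k+1-2\Delta$. Also $G\le(k+2)\kappa\le\frac34(k+1)\le k+1-2\Delta$.

*Case (c).* The charge is at most $k\le\delta-2$.

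*Case (d).* Let $a'=k-1-a$. The required bound is $2p+(k+2)a'+kc$, and $G\le2p+c$. Now consider $F_2$. If $a'+c\ge1$, then $bh\le2+a'$ suffices. Otherwise the core has weight $1-(k+2)U$, so all items of class $k$ have type $A$ or $X$. The charge is then at most $2(p-h)+2h=2p$.

*Case (b), vector $F_2$.* The required bound is $u-2\Delta+g$. By (3), the inequality

$$(k-2)h\le u-2\Delta$$

is equivalent to $(4k+2)\Delta\le3k$, which follows from (1). This settles $b\le k-2$.

If $b=k-1$, the core has at most two other items. Their total weight is below $\frac2{k+1}$ and neither has class $k+1$, so it is at most $\frac1k+\frac1{k+3}$. Hence $g\ge u-2>h$. If $b=k$, the core has at most one other item, of class at least $k+2$, and $g\ge k>2h$.

*Case (b), other vectors.* Here $a+c\le k+1$. Since $u-(k-2)\kappa\ge\frac{(k+1)(k+6)}{4(k+3)}\ge2$ and $\frac{3p}m\le2p$, we have

$$(k-2)\kappa+\frac{3p}m\le u-2\Delta.$$

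This settles $c\le k-2$. For larger $c$ it gives $G\le u-2\Delta+\frac94$, so it suffices to show $g\ge\frac94$.

Let $i=k+2-c\in\{1,2,3\}$. The core has at most $i$ items outside class $k+2$, because $\frac{i+1}{k+3}>\frac i{k+2}$. If it has fewer than $i$, then $g\ge k(k+1)-4(k+1)\ge6$. If it has exactly $i$, then

$$g=(i-a-b)u-kb-2(k+1)a.$$

As $g>0$ and $u<k$, we must have $a=0$, and either $b=0$ or $(b,i)=(1,3)$. Thus $g\ge2u-k=\frac{k(k-1)}{k+3}\ge\frac52$. ∎

Splitting the sum in (5) over the bins of an optimal solution gives $ALG\le R_o(k)\cdot OPT+O(1)$. With Lemma 4, this proves the following.

**Theorem 8.** *For odd $k\ge5$ and $\beta\in[\frac1k,\frac1{k-1})$, we have $R(\beta)=R_o(k)$. A deterministic algorithm attains this ratio, and no randomized algorithm has a smaller one.*

## 5 General item sizes

For $k=3$, Lemma 4 gives the lower bound $\frac{126}{107}$. A variant of our algorithm comes close to it without any restriction on sizes.

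**Lemma 9.** *There is a deterministic online algorithm for sizes in $(0,1]$ whose ratio is at most $\frac{33}{28}$.*

**Proof.** Use the algorithm of Section 4.2 with $k=3$, $m=1$, and $U=\frac1{60}$, but with the parameters

$$(p,h,s,\Delta,q)=\tfrac1{56}(20,30,16,36,64).$$

These satisfy (1). Items of classes 1 and 2 are packed by Harmonic. We make three changes.

- There is no type $D$. Its items are packed by Harmonic.
- A $B$ group that starts a team opens bins with three $B$ items. Such a bin is closed by one item of type $A$ or $X$, and the yield is still $\frac13$. It is valid because its core has size below $\frac5{12}+\frac8{15}<1$.
- Rows 11 and 12 are replaced. A $C$ group that joins state $B$ or $B^*$ leaves the existing stock open, and opens $\frac9{56}$ or $\frac{14}{56}$, respectively. It frees the team's token, if any, and the new state is $BC$. The completing $A$ group closes both parts of the stock.

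The validity checks for the other reserve bins still in use hold for $k=3$, as does the bound on the number of items used by a group. A team in state $BC$ now has loss at most $\frac{39}{56}$. In the two new transitions, completion gives loss at most $-s$, since

$$\tfrac13\cdot30+\tfrac23\cdot9=\tfrac13\cdot20+\tfrac23\cdot14=16.$$

The proof of Lemma 5 used (2) only for row 11, so that lemma remains true. Lemma 6 and (5) now hold with the following vectors, where all charges are multiplied by 56. The last two vectors are used when a team ends in state $B$.

| $(A,B,C,X)$ | states covered |
|---|---|
| $(20,0,-36,20)$ | $A,\ B^*,\ AB,\ AB^*$ |
| $(20,-100,64,20)$ | $A,\ C,\ AC$ |
| $(-55,0,39,20)$ | $B^*,\ BC$ |
| $(-55,-25,64,20)$ | $C,\ BC$ |
| $(-10,30,-36,-10)$ | $B,\ B^*,\ AB$ |
| $(-55,30,9,-10)$ | $B,\ B^*,\ BC$ |

A $C$ item is charged one third of its entry, and an item of another special type is charged its whole entry. Since $60\cdot\frac{33}{28}=70+\frac{40}{56}$, we must show that a valid bin of weight $\frac\omega{60}$ has charge at most $56(70-\omega)+40$.

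We first list the bins with $\omega>69$. If the smallest item is tiny or has class at least 7, the weight is below $\frac87<\frac{69}{60}$. Otherwise all weights are multiples of $\frac1{60}$, and the core has weight at most $\frac{59}{60}$. A smallest item of class 1, 2, or 6 then gives $\omega\le69$.

For a smallest item of class 3, 4, or 5, the heaviest possible core has weight $\frac{50}{60}$, $\frac{55}{60}$, or $\frac{59}{60}$, respectively. Each of these is attained by a single list of classes. Any other core has weight at most $\frac{40}{60}$, $\frac{50}{60}$, or $\frac{57}{60}$, respectively. So only three lists of classes have $\omega>69$.

- Classes $(2,3,3)$ give $\omega=70$, and the charge is at most 40.
- Classes $(3,3,4,4)$ give $\omega=70$. Both items of class 3 have type $A$ or $X$, so the charge is at most 40.
- Classes $(3,4,5,5,5)$ give $\omega=71$. The types are $A,B,C,C,C$, so the charge is $-16$.

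For every other bin, a charge of 96 is allowed. Note that a bin has at most five items of size at least $\frac15$, and if it has five, it has no further items.

Under the first four vectors, only items of classes 3 and 5 can have positive charges, each at most $\frac{64}3$. Four such items give less than 96. If there are five, at most one has class 3, so $\omega\le68$. The allowed charge is then at least $152>\frac{320}3$.

Under the last two vectors, the charge is at most $30b+3c$, where $b$ and $c$ count the items of classes 4 and 5. This is at most 96 for $b\le3$. A bin with $b=4$ has no other items, so $\omega=60$ and its charge is at most 120. ∎

**Theorem 10.** *For every $\beta\in[\frac13,1]$, and in particular for unrestricted sizes,*

$$\frac{126}{107}\le R(\beta)\le\frac{33}{28}.$$

*The lower bound also holds for randomized algorithms.*

## 6 Conclusion

We have found the optimal deterministic ratio of online Min-OEBP for all $\beta<\frac13$ except the reciprocals of even integers. At those points no item can exceed $\frac1k$, so the construction of Lemma 2 is unavailable, and the ratio remains open. For unrestricted sizes the gap has shrunk from about $\frac1{70}$ to $\frac3{2996}$, but it is not closed. It also remains open whether randomization helps for even $k$, where our adversary is adaptive.

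## References

[1] L. Babel, B. Chen, H. Kellerer, and V. Kotov. Algorithms for on-line bin-packing problems with cardinality constraints. *Discrete Applied Mathematics*, 143:238–251, 2004.

[2] J. Balogh, J. Békési, G. Dósa, L. Epstein, and A. Levin. Online bin packing with cardinality constraints resolved. arXiv:1608.06415, 2016.

[3] J. Balogh, J. Békési, G. Dósa, L. Epstein, and A. Levin. A new lower bound for classic online bin packing. arXiv:1807.05554, 2018.

[4] J. Balogh, J. Békési, and G. Galambos. New lower bounds for certain classes of bin packing algorithms. *Theoretical Computer Science*, 440–441:1–13, 2012.

[5] J. Balogh, L. Epstein, and A. Levin. More on ordered open end bin packing. arXiv:2010.07119, 2020.

[6] L. Epstein. Open-end bin packing: new and old analysis approaches. arXiv:2105.05923, 2021.

[7] L. Epstein and A. Levin. Asymptotic fully polynomial approximation schemes for variants of open-end bin packing. *Information Processing Letters*, 109(1):32–37, 2008.

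[8] L. Epstein and A. Levin. A note on a variant of the online open end bin packing problem. *Operations Research Letters*, 48(6):844–849, 2020.

[9] C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *Journal of the ACM*, 32(3):562–572, 1985.

[10] M. Lin, Y. Yang, and J. Xu. On lazy bin covering and packing problems. *Theoretical Computer Science*, 411(1):277–284, 2010.

[11] P. Ramanan, D. J. Brown, C. C. Lee, and D. T. Lee. On-line bin packing in linear time. *Journal of Algorithms*, 10(3):305–326, 1989.

[12] J. Yang and J. Y.-T. Leung. The ordered open-end bin-packing problem. *Operations Research*, 51(5):759–770, 2003.
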